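# Kernel Approximation from Independent Samples without Logarithmic Oversampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel interpolation, kernel quadrature and the Nyström method are commonly run on independently sampled points. Their uniform guarantees require order $N\log N$ points, where $N$ is the effective dimension. The logarithm is necessary for some kernels, but it has not been known whether product kernels need it. We show that they do not, in every dimension $d\ge2$. For Sobolev spaces of mixed smoothness $s>1/2$, $n$ independent uniform points attain the worst-case $L^2$ error $n^{-s}(\log n)^{s(d-1)}$, which no choice of points can improve. More generally, we determine the sample complexity of every stationary kernel on the torus with a monotone spectrum. It is $N+b\log b$, where $b$ is the size of the largest box of frequencies above the regularization level.

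## 1 Introduction

Kernel methods replace a distribution by $n$ points drawn from it. Much of their theory rests on the inequality
$$\Sigma\preceq 2\widehat\Sigma+\lambda I \tag{1}$$
between the population and sample covariance operators. Matrix concentration gives (1) once $n\gtrsim N\log N$, where $N$ is the maximal effective dimension at level $\lambda$. This is the source of the logarithmic oversampling in guarantees for least squares (Cohen et al., 2013), Nyström approximation (Rudi et al., 2015), and quadrature and random features (Bach, 2017). For histograms, the coupon collector's problem makes the logarithm unavoidable. That example leaves a basic question: *for which kernels do independent samples really pay the logarithm?*

Isotropic Sobolev kernels do pay it (Krieg and Sonnleitner, 2024). The main unresolved case is that of product kernels, whose reproducing kernel Hilbert spaces (RKHSs) have mixed smoothness. These include the product Matérn kernels and the Laplace kernel $e^{-\|x-y\|_1}$, the limit of random binning and Mondrian features (Rahimi and Recht, 2007; Balog et al., 2016).

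For mixed smoothness $s$, Krieg and Ullrich (2021) bound the worst-case $L^2$ error of independent points by $n^{-s}(\log n)^{sd}$. The optimum over all point sets is $n^{-s}(\log n)^{s(d-1)}$. Dolbeault et al. (2023) attain it by thinning a larger sample, using the solution of the Kadison–Singer problem. To our knowledge, the gap for independent points has remained open for every $d\ge2$. See Sonnleitner and Ullrich (2023) and Krieg and Ullrich (2026) for surveys of random sampling.

**Other literature.** Dependent sampling can remove the logarithm (Chkifa and Dolbeault, 2024). Belhadji et al. (2019) analyze determinantal nodes for one fixed integral, and observe numerically that independent nodes do as well for a product kernel. Our guarantees hold for all targets at once. Small-ball and fourth-moment arguments also avoid the logarithm (Koltchinskii and Mendelson, 2015; Oliveira, 2016). However, they multiply the dimension by a constant measuring how concentrated a function can be, and here that constant is polynomial in $N$.

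**Theoretical contributions.**

1. *Optimality for product kernels.* For $d\ge2$, independent points are rate optimal for interpolation, quadrature and Nyström approximation (Corollary 1).
2. *Sharp sample complexity.* For stationary kernels with monotone spectra, we give matching upper and lower bounds on the sample size needed for (1) (Theorem 3).
3. *A general lower isometry.* For any kernel, suitably clipped squared norms can be bounded below from a sample whose size is the *sum* of $N$ and a coupon collector term (Theorem 1).

## 2 Setup

Let $x_1,\dots,x_n$ be independent draws from a probability measure $\mu$. Let $H$ be the separable real RKHS of a bounded measurable kernel $K$. Write $\|f\|$ for the $L^2(\mu)$ norm, and put
$$\|f\|_n^2=\frac1n\sum_{i=1}^n f(x_i)^2,\qquad |f|_\lambda^2=\|f\|^2+\lambda\|f\|_H^2,\qquad N(\lambda)=\sup_x\sup_{|f|_\lambda\le1}f(x)^2 .$$
The operators $\Sigma$ and $\widehat\Sigma$ on $H$ have quadratic forms $\|f\|^2$ and $\|f\|_n^2$. The eigenvalues of $\Sigma$ are $\tau_1\ge\tau_2\ge\cdots$.

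**Definition 1 (Resolving samples).** The sample is *$\lambda$-resolving* if (1) holds, that is, if $\|f\|^2\le2\|f\|_n^2+\lambda\|f\|_H^2$ for all $f\in H$.

**Stationary kernels.** On the torus $[0,1)^d$ with uniform $\mu$, let $K(x,y)=\sum_{k\in\mathbb Z^d}\sigma_ke^{2\pi ik\cdot(x-y)}$, with summable $\sigma_k=\sigma_{-k}\ge0$. Then $\|f\|_H^2=\sum_k|\hat f_k|^2/\sigma_k$, and $N(\lambda)=\sum_k\sigma_k/(\sigma_k+\lambda)$ is the usual effective dimension. Set
$$\langle k\rangle=\prod_{i=1}^d(1+|k_i|),\qquad b(\lambda)=\max\{\langle k\rangle:\sigma_k\ge\lambda\}.$$
The spectrum is *monotone* if $\sigma_k\ge\sigma_{k'}$ whenever $|k_i|\le|k_i'|$ for all $i$. Mixed smoothness $s$ corresponds to $\sigma_k=\langle k\rangle^{-2s}$.

**Cells and trees.** We measure how concentrated a function is by comparing it with indicators of overlapping sets.

**Definition 2 (Cells and envelopes).** A *cell system* is a finite family $\mathcal R$ of sets, each of measure $v>0$. The *halo* $G^*$ of a set $G$ is the union of the cells $R$ with $\mu(R\cap G)\ge v/2$. The system has *halo constant* $A\ge1$ if $\mu(G^*)\le A\mu(G)$ for every union $G$ of cells. An *envelope* is a function $w=\max_{R\in\mathcal R}h_R1_R$ with all $h_R\ge0$.

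**Definition 3 (Sums of trees).** A dyadic box is a product of dyadic subintervals of $[0,1)$. We write $V_L$ for the span of the indicators of dyadic boxes of volume $2^{-L}$.

Thus $V_L$ consists of all sums of depth-$L$ regression trees with midpoint splits. One such tree has $2^L$ leaves, whereas $\dim V_L\asymp 2^LL^{d-1}$.

## 3 Algorithms

We study three standard procedures without modification. Let $P$ be the orthogonal projection in $H$ onto the span of the $K(\cdot,x_i)$, and let $\iota:H\to L^2(\mu)$ be the inclusion.

- **Interpolation** returns the minimum-norm interpolant $Pf$. Its error is $\sup_{\|f\|_H\le1}\|f-Pf\|$.
- **Quadrature** approximates $\int fg\,d\mu$ by $\sum_ic_if(x_i)$. Its error is $\sup_{\|g\|\le1}\inf_c\sup_{\|f\|_H\le1}|\int fg\,d\mu-\sum_ic_if(x_i)|$.
- **Nyström approximation** replaces the integral operator $\iota\iota^*$ by $\iota P\iota^*$. Its error is the operator norm of the difference.

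**Lemma 1.** Let $e_n=\|\iota(I-P)\|_{\rm op}$. The three errors equal $e_n$, $e_n$ and $e_n^2$. Every set of $n$ points has $e_n^2\ge\tau_{n+1}$, and every $\lambda$-resolving sample has $e_n^2\le\lambda$.

*Proof.* The errors are the norms of $\iota(I-P)$, of its adjoint, and of $\iota(I-P)\iota^*$. The lower bound holds because $\iota P\iota^*$ has rank at most $n$. For the upper bound, apply Definition 1 to $f-Pf$, which vanishes on the sample. ∎

## 4 Theoretical Guarantees

**A lower isometry for clipped functions.** Our first result holds for every kernel and every cell system.

**Theorem 1.** Let $W\ge1$ and $\varepsilon,\delta\in(0,1)$. There is $C=C(A,W,\varepsilon)$ such that, if
$$n\ge C\left(N(\lambda)+\frac1v\log\frac{2|\mathcal R|}{\delta}\right),$$
then with probability at least $1-\delta$,
$$\|f\|_n^2\ge\int\min(f^2,w^2)\,d\mu-\varepsilon$$
for all $f$ with $|f|_\lambda\le1$ and all envelopes $w$ with $\|w\|\le W$.

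The proof is in Appendix A. For a single clipping level, it uses contraction as in Koltchinskii and Mendelson (2015), with a quadratic offset as in Liang et al. (2015). The difficulty is that an envelope has many levels, and charging the full norm of $f$ to each level brings the logarithm back.

We avoid this by orthogonalizing the sampled feature vectors in order of decreasing level. Each level sees $f$ only through its own features and the earlier ones. The earlier features span geometrically fewer dimensions, so they can be charged geometrically less. The total charge is then a constant multiple of $|f|_\lambda^2$.

**Removing the clipping.** A sum of dyadic trees lies essentially below an envelope of comparable norm whose cells have the volume of one leaf. We prove this in Appendix B and deduce the following.

**Theorem 2.** Let $\mu$ be uniform on $[0,1)^d$. Suppose every $f\in H$ is within $L^2$ distance $|f|_\lambda/10$ of $V_L$. If
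$$n\ge C_d\big(N(\lambda)+2^L(L+\log(2/\delta))\big),$$
then the sample is $\lambda$-resolving with probability at least $1-\delta$.

The coupon collector term is that of a single tree, although the conclusion covers all sums of trees. For stationary kernels the bound is sharp, as we show in Appendix C.

**Theorem 3 (Sample complexity of stationary kernels).** Let $K$ be stationary on the torus and $0<\lambda\le\max_k\sigma_k$. Write $N=N(\lambda)$ and $b=b(\lambda)$.

(a) If $n\ge C_d\,(N+b\log(2b/\delta))$, the sample is $400\lambda$-resolving with probability at least $1-\delta$.

(b) Suppose the spectrum is monotone, and let $M\ge1$. If $1\le n\le c_{d,M}(N+b\log b)$, then with probability at least $1/2$ some $f\in H$ has
$$\|f\|^2>M\|f\|_n^2+\tfrac\lambda2\|f\|_H^2 .$$

**Understanding the result.** Up to constant factors in $n$ and $\lambda$, the sample complexity is $N+b\log b$. Oversampling is therefore unnecessary exactly when the largest frequency box is smaller than the effective dimension by a logarithmic factor. With $B=\lambda^{-1/(2s)}$, the orders are as follows.

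| Kernel | $\sigma_k$ | $N$ | $b$ | Sample size |
|---|---|---|---|---|
| Isotropic, $s>d/2$ | $(1+\lVert k\rVert_2)^{-2s}$ | $B^d$ | $B^d$ | $N\log N$ |
| Additive | $\langle k\rangle^{-2s}1\{\lVert k\rVert_0\le1\}$ | $B$ | $B$ | $N\log N$ |
| Interactions of order $2\le q\le d$ | $\langle k\rangle^{-2s}1\{\lVert k\rVert_0\le q\}$ | $B\log^{q-1}B$ | $B$ | $N$ |

The case $q=d$ resolves the question for product kernels. Both corollaries below are proved in Appendix D.

**Corollary 1 (Independent points are optimal).** Let $d\ge2$, $s>1/2$ and $\gamma>0$. Consider either

(i) the kernel $\sigma_k=\langle k\rangle^{-2s}$ on the torus, or

(ii) a product of Matérn kernels of smoothness $s-1/2$ on the unit cube, where $\mu$ has a density bounded above and away from zero.

There is $C$ such that, for all $n\ge2$, with probability at least $1-n^{-\gamma}$,
$$\tau_{n+1}\le e_n^2\le C\tau_{n+1}\asymp n^{-2s}(\log n)^{2s(d-1)} .$$
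Moreover, $\mathbb E e_n^2\asymp\tau_{n+1}$.

So the Nyström method with $n$ independent landmarks is within a constant factor of the best rank-$n$ approximation in operator norm. Independent points also improve on the sparse grid rate $n^{-s}(\log n)^{(s+1/2)(d-1)}$ (Dũng et al., 2018) for every $d\ge2$. The bound of Krieg and Ullrich (2021) gave this only for $d>2s+1$.

**Corollary 2 (Stability of least squares).** Let $\Lambda\subset\mathbb Z^d$ be finite and nonempty, with monotone indicator, and let $b=\max_{k\in\Lambda}\langle k\rangle$. Consider the event that $\|f\|^2\le3\|f\|_n^2$ for all trigonometric polynomials with frequencies in $\Lambda$. The number of uniform points needed for this event to have probability at least $3/4$ is $\Theta_d(|\Lambda|+b\log b)$.

For hyperbolic crosses $\{\langle k\rangle\le B\}$ with $d\ge2$, this is $\Theta_d(|\Lambda|)$. The general bound of Cohen et al. (2013) is of order $|\Lambda|\log|\Lambda|$.

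## 5 Conclusions and Further Work

For stationary kernels with monotone spectra, the cost of sampling independently is an additive coupon collector term, set by the largest frequency box. For product kernels in two or more dimensions, the effective dimension absorbs this term.

Our inequalities bound the sample covariance from below only, and their constants grow rapidly with $d$. It would be interesting to know whether a fourth-moment condition can replace the cell structure, with its constant entering the sample size additively.

## A Proof for Theorem 1

In this appendix, $H$ carries the norm $|\cdot|_\lambda$, and all inner products and projections refer to it. Write $N=N(\lambda)$ and $f(x)=\langle f,a(x)\rangle$. Then $|a(x)|_\lambda^2\le N$. For any finite-rank orthogonal projection $\Pi$, summing $\|f\|^2\le|f|_\lambda^2$ over an orthonormal basis of its range gives
$$\int|\Pi a|_\lambda^2\,d\mu\le\operatorname{rank}\Pi. \tag{2}$$

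### A.1 From envelopes to staircases

Given a sequence of cells $R_1,R_2,\dots$, with repeats allowed, put $\Omega_{-1}=\emptyset$ and
$$\Omega_j=(R_1\cup\dots\cup R_{2^{j+1}-1})^*,\qquad U_j=\Omega_j\setminus\Omega_{j-1}\qquad(j\ge0).$$
The sets $\Omega_j$ increase, and $\mu(\Omega_j)\le2^{j+1}Av$. The tuple $(\Omega_0,\dots,\Omega_j)$ takes at most $|\mathcal R|^{2^{j+1}}$ values.

A *staircase* is a finite sum $\sum_jt_j1_{U_j}$ with $t_j\ge0$. Its *cost* is $v\sum_j2^jt_j^2$.

**Lemma 2.** Every envelope $w$ lies below a staircase of cost at most $4\|w\|^2$.

*Proof.* We use the selection rule of Córdoba and Fefferman (1975). Visit the cells in order of nonincreasing $h_R$, and keep a cell if less than half of it is covered by those already kept. Let $R_1,\dots,R_r$ be the kept cells, with heights $h_1\ge\dots\ge h_r$. For $i>r$ set $R_i=R_r$ and $h_i=0$.

The sets $R_i\setminus\bigcup_{l<i}R_l$ for $i\le r$ are disjoint and have measure at least $v/2$. On the $i$th of them, $w\ge h_i$. Hence $v\sum_ih_i^2\le2\|w\|^2$. With $t_j=h_{2^j}$, monotonicity gives $\sum_j2^jt_j^2\le2\sum_ih_i^2$, which bounds the cost.

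Now take any cell $R$, and let $i$ be the number of cells kept once $R$ has been visited. Then $h_R\le h_i$ and $R\subset(R_1\cup\dots\cup R_i)^*$. Choose $j$ with $2^j\le i<2^{j+1}$. Then $R\subset\Omega_j$, where the staircase is at least $t_j\ge h_R$. ∎

### A.2 One level

Let $Y$ be a Poisson process of intensity $2m\mu$, whose points carry independent uniform signs $\xi_y$. Points are counted with multiplicity.

**Lemma 3.** Fix a set $U$, a bounded positive operator $D$ with bounded inverse, and numbers $\eta>0$, $\zeta\in(0,1]$ and $\nu\ge2m\mu(U)$. Define
$$J=\int_U\langle a,D^{-1}a\rangle\,d\mu,\qquad Z=\sup_{g\in H}\Big\{\sum_{y\in Y\cap U}\xi_y\min(g(y)^2,1)-\eta m\langle g,Dg\rangle\Big\}.$$
If $J\le\eta\zeta\nu/16$, then $\mathbb P(Z>\zeta\nu)\le e^{-\zeta^2\nu/8}$.

*Proof.* We may assume $\bar\nu:=2m\mu(U)>0$. Condition on the number $k$ of points in $U$. They are then independent with law $\mu(\cdot\mid U)$.

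The contraction inequality with an offset (Meir and Zhang, 2003) states that, for any functional $\Phi$ and any $\ell$-Lipschitz $\psi$,
$$\mathbb E_\xi\sup_g\Big\{\Phi(g)+\sum_y\xi_y\psi(g(y))\Big\}\le\mathbb E_\xi\sup_g\Big\{\Phi(g)+\ell\sum_y\xi_yg(y)\Big\}.$$
Apply it with $\ell=2$. With $G=\sum_{y\in Y\cap U}\xi_ya(y)$, maximizing the resulting quadratic gives
$$\mathbb E[Z\mid k]\le\frac{\mathbb E[\langle G,D^{-1}G\rangle\mid k]}{\eta m}=\frac{2kJ}{\eta\bar\nu}.$$
Also $Z\le k$. Thus $\mathbb E[Z\mid k]\le kp$, where $p=\min\{1,2J/(\eta\bar\nu)\}$.

Replacing one signed point changes $Z$ by at most $2$. The bounded differences inequality gives $\mathbb E[e^{tZ}\mid k]\le e^{k(tp+t^2/2)}$. Take $t=\zeta/4$, average over $k\sim\mathrm{Poisson}(\bar\nu)$, and use $e^z-1\le2z$ on $[0,1]$:
$$\mathbb Ee^{tZ}\le e^{\bar\nu(2tp+t^2)}\le e^{4tJ/\eta+\nu t^2}\le e^{t\zeta\nu/2}.$$
Markov's inequality finishes the proof. ∎

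### A.3 All levels at once

Set
$$m=(1-\varepsilon/4)n,\qquad \eta=\frac\varepsilon{16},\qquad \zeta=\frac{\varepsilon}{64AW^2},\qquad \nu_j=2^{j+2}Amv.$$
Note that $2m\mu(\Omega_j)\le\nu_j$. Let $\mathcal U$ be the class of functions $u=\min(f^2,\tilde w^2)$, where $|f|_\lambda\le1$ and $\tilde w$ is a staircase of cost at most $4W^2$.

**Lemma 4.** If $C$ is large enough, then with probability at least $1-\delta/4$,
$$\sup_{u\in\mathcal U}\sum_{y\in Y}\xi_yu(y)\le\varepsilon m/2 .$$

*Proof.* Fix a sequence of cells. Let $\mathcal A_j$ be the event that $\Omega_j$ contains at most $2\nu_j$ points of $Y$. The Poisson tail bound gives $\mathbb P(\mathcal A_j^c)\le e^{-\nu_j/3}$.

Let $P_j$ project onto the span of $\{a(y):y\in Y\cap\Omega_j\}$, with $P_{-1}=0$. The projections $\Pi_j=P_j-P_{j-1}$ are mutually orthogonal. Define
$$D_j=(I-P_{j-1})+\sum_{i<j}2^{-(j-i)/2}\,\Pi_i .$$
Let $J_j$ and $Z_j$ be the quantities in Lemma 3 for $U_j$ and $D_j$. The operator $D_j$ depends only on $Y\cap\Omega_{j-1}$, so it is independent of the signed points in $U_j$.

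For every integer $r\ge0$,
$$D_j^{-1}\preceq2^{r/2}I+\sum_{i<j-r}2^{(j-i)/2}\,\Pi_i .$$
On $\bigcap_{i<j}\mathcal A_i$ we have $\operatorname{rank}\Pi_i\le2\nu_i=2^{1-(j-i)}\nu_j$ for $i<j$. By (2), on this event,
$$J_j\le\nu_j\left(\frac{2^{r/2}N}{2m}+5\cdot2^{-r/2}\right).$$
Choose $r$, and then $C$, so that the bracket is at most $\eta\zeta/16$. Both choices depend only on $A,W,\varepsilon$. Lemma 3, applied conditionally on $Y\cap\Omega_{j-1}$, yields
$$\mathbb P\Big(\{Z_j>\zeta\nu_j\}\cap\bigcap_{i<j}\mathcal A_i\Big)\le e^{-\zeta^2\nu_j/8}.$$

Both $\mathcal A_j$ and $Z_j$ depend on the sequence only through $(\Omega_0,\dots,\Omega_j)$. Hence $Z_j\le\zeta\nu_j$ for all $j$ and all sequences, except with probability at most
$$\sum_{j\ge0}|\mathcal R|^{2^{j+1}}\big(e^{-\nu_j/3}+e^{-\zeta^2\nu_j/8}\big).$$
This is at most $\delta/4$ for large $C$, since $\nu_j\ge2^jC\log(2|\mathcal R|/\delta)$.

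On the good event, take $u\in\mathcal U$, given by $f$ and the staircase $\sum_jt_j1_{U_j}$. If $t_j>0$, the function $g=P_jf/t_j$ agrees with $f/t_j$ on $Y\cap U_j$. Substituting it in $Z_j$ and multiplying by $t_j^2$ gives
$$\sum_{y\in Y\cap U_j}\xi_yu(y)\le\eta m\sum_{i\le j}2^{-(j-i)/2}|\Pi_if|_\lambda^2+\zeta\nu_jt_j^2 .$$
This also holds if $t_j=0$. Sum over $j$, using $\sum_i|\Pi_if|_\lambda^2\le1$ and $\sum_{l\ge0}2^{-l/2}\le4$. The total is at most $4\eta m+16\zeta AW^2m=\varepsilon m/2$. ∎

### A.4 Completing the proof

Let $X$ and $X'$ be independent Poisson processes of intensity $m\mu$. Call $X$ *bad* if some $u\in\mathcal U$ has $m^{-1}\sum_Xu<\int u\,d\mu-3\varepsilon/4$.

For fixed $u\in\mathcal U$, the variance of $m^{-1}\sum_{X'}u$ is $m^{-1}\int u^2d\mu\le N/m$. For large $C$, Chebyshev's inequality gives $m^{-1}\sum_{X'}u\ge\int u\,d\mu-\varepsilon/4$ with probability at least $1/2$. Apply this conditionally on $X$ to a function witnessing that $X$ is bad. We get
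$$\mathbb P(X\text{ is bad})\le2\,\mathbb P\Big(\sup_{u\in\mathcal U}\Big\{\sum_{X'}u-\sum_Xu\Big\}>\frac{\varepsilon m}2\Big)\le\frac\delta2 .$$
The last step is Lemma 4, because the union of $X$ and $X'$, signed by origin, has the law of $Y$.

Realize $X$ as the first $n'\sim\mathrm{Poisson}(m)$ terms of an independent sequence $x_1,x_2,\dots$. Since $v\le1$, we have $\mathbb P(n'>n)\le\delta/2$ for large $C$. If $n'\le n$ and $X$ is not bad, then every $u=\min(f^2,\tilde w^2)\in\mathcal U$ satisfies
$$\|f\|_n^2\ge(1-\varepsilon/4)\Big(\int u\,d\mu-3\varepsilon/4\Big)\ge\int u\,d\mu-\varepsilon,$$
because $\int u\,d\mu\le1$. By Lemma 2 we may take $\tilde w\ge w$. ∎

## B Proof for Theorem 2

### B.1 Preliminaries

Let $\mathcal R$ consist of the dyadic boxes of volume $v=2^{-L}$. Then $|\mathcal R|=2^L\binom{L+d-1}{d-1}\le2^{2L+d}$.

Write $\operatorname{av}_Qg$ for the average of $g$ over $Q$, and put $\mathcal Mg(x)=\sup_{Q\ni x}\operatorname{av}_Q|g|$, the supremum being over all dyadic boxes. Doob's inequality in each coordinate gives $\|\mathcal Mg\|\le2^d\|g\|$. Since $G^*\subset\{\mathcal M1_G\ge1/2\}$, we may take $A=4^{d+1}$.

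In the orthonormal Haar basis of $L^2[0,1)$, give the constant level $0$, and give level $l\ge1$ to the wavelets supported on intervals of length $2^{1-l}$. A tensor Haar function $\varphi$ then has a level vector $l$ and a support box $Q_\varphi$, with $\varphi^2=1_{Q_\varphi}/\mu(Q_\varphi)$. The space $V_L$ is spanned by those with $|l|_1\le L$, all of which have $\mu(Q_\varphi)\ge2^{-L}$.

For $F=\sum c_\varphi\varphi$, let $SF=(\sum c_\varphi^2\varphi^2)^{1/2}$, so that $\|SF\|=\|F\|$. A Hilbert-valued martingale has $L^4$ norm at most three times that of its square function (Burkholder, 1988). Applying this in each coordinate gives
$$\|F\|_{L^4}\le3^d\|SF\|_{L^4}. \tag{3}$$

### B.2 An envelope for a sum of trees

**Lemma 5.** For $F\in V_L$ and $\Gamma>0$, there is an envelope $w$ with
$$\|w\|\le2^d\Gamma\|F\|,\qquad\int(F^2-w^2)_+\,d\mu\le\frac{16\cdot324^d}{\Gamma^2}\|F\|^2 .$$

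*Proof.* We split the Haar terms according to the size of the square function, as in product Hardy space theory (Chang and Fefferman, 1980). Let
$$w(x)=\Gamma\max\{\operatorname{av}_QSF:\ Q\ni x\text{ dyadic},\ \mu(Q)\ge2^{-L}\}.$$
Every such $Q$ is a union of cells, so $w$ is an envelope. The norm bound follows from $w\le\Gamma\mathcal M(SF)$.

For $t>0$, let $F_t$ retain the terms of $F$ with $\operatorname{av}_{Q_\varphi}SF\le t/\Gamma$. Then $F=F_t$ on $\{w\le t\}$. By Markov's inequality, the set $G_t=\{SF\le2t/\Gamma\}$ contains at least half of each retained $Q_\varphi$. So for $g\ge0$,
$$\int(SF_t)^2g\,d\mu=\sum_{\text{retained}}c_\varphi^2\operatorname{av}_{Q_\varphi}g\le2\int_{G_t}(SF)^2\,\mathcal Mg\,d\mu .$$
Duality in $L^2$ and (3) give $\int F_t^4\,d\mu\le C_1\int_{G_t}(SF)^4d\mu$, where $C_1=4\cdot324^d$. Therefore
$$\begin{aligned}\int(F^2-w^2)_+\,d\mu&=\int_0^\infty2t\,\mu(w\le t<|F|)\,dt\le\int_0^\infty2t^{-3}\int F_t^4\,d\mu\,dt\\&\le C_1\int_{SF>0}(SF)^4\int_{\Gamma SF/2}^\infty2t^{-3}\,dt\,d\mu=\frac{4C_1}{\Gamma^2}\|F\|^2.\qquad∎\end{aligned}$$

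### B.3 Completing the proof

By homogeneity, let $|f|_\lambda=1$. Its $L^2$ projection $F$ onto $V_L$ has $\|F\|\le1$ and $\|f-F\|\le1/10$. Apply Lemma 5 with $\Gamma=40\cdot18^d$. Since $(|F|-w)_+^2\le(F^2-w^2)_+$, we get
$$\|(|f|-w)_+\|\le\|(|F|-w)_+\|+\|f-F\|\le1/5 .$$
Thus $\|\min(|f|,w)\|\ge\|f\|-1/5$. As $\|f\|\le1$, this implies $\int\min(f^2,w^2)\,d\mu\ge\|f\|^2-2/5$.

Theorem 1 with $W=2^d\Gamma$ and $\varepsilon=1/10$ now gives, for all such $f$ at once,
$$\|f\|_n^2\ge\|f\|^2-\tfrac12=\tfrac12\big(\|f\|^2-\lambda\|f\|_H^2\big).\qquad∎$$

## C Proof for Theorem 3

### C.1 Upper bound

**Lemma 6.** For an absolute constant $C_0$ and every $g\in L^2([0,1)^d)$,
$$\operatorname{dist}(g,V_L)^2\le C_0^d\,2^{-L}\sum_k\langle k\rangle|\hat g_k|^2 .$$

*Proof.* It suffices to treat trigonometric polynomials. Let $\Delta_l$ project onto Haar level $l$. In one dimension, for $l\ge1$ and $\rho=2^{1-l}$, we sum the variances of $g$ over the dyadic intervals of length $\rho$ to get
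$$\|\Delta_lg\|^2\le\frac1{2\rho}\int_{|z|\le\rho}\|g(\cdot+z)-g\|^2dz\le\sum_k|\hat g_k|^2\min(4,4\pi^2k^2\rho^2).$$
It follows that $\sum_{l\ge0}2^l\|\Delta_lg\|^2\le C_0\sum_k(1+|k|)|\hat g_k|^2$.

An inequality between nonnegative quadratic forms is preserved by tensor powers. In dimension $d$ we therefore have $\sum_l2^{|l|_1}\|\Delta_lg\|^2\le C_0^d\sum_k\langle k\rangle|\hat g_k|^2$. Keep only the terms with $|l|_1>L$. ∎

Let $|f|_{400\lambda}=1$. The part of $f$ on frequencies with $\sigma_k<\lambda$ has squared norm at most $\lambda\|f\|_H^2\le1/400$. The remaining part has frequencies with $\langle k\rangle\le b$. By Lemma 6 it is within $1/20$ of $V_L$, for the least $L$ with $2^L\ge400C_0^db$. Hence $f$ is within $1/10$ of $V_L$. Since $N(400\lambda)\le N$, Theorem 2 at level $400\lambda$ proves (a).

### C.2 Lower bound

Let $r=\#\{k:\sigma_k\ge\lambda\}$ and $T=\sum_{\sigma_k<\lambda}\sigma_k$. Then $N\le r+T/\lambda$. Monotonicity gives $r\ge b$ and $\sigma_0\ge\lambda$. If $c=c_{d,M}\le1/3$, one of the following three cases holds.

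*Case 1: $n<r$.* Some nonzero real $f$ with frequencies in $\{\sigma_k\ge\lambda\}$ vanishes on the sample. It has $\lambda\|f\|_H^2\le\|f\|^2$, which proves the claim.

*Case 2: $n\le3cT/\lambda$.* Let $K_T$ be the part of $K$ on frequencies with $\sigma_k<\lambda$. It has mean zero and diagonal value $T$. Put $g=T^{-1}\sum_iK_T(\cdot,x_i)$ and $f=1-g$. Then $\|f\|\ge1$ and $\lambda\|f\|_H^2\le1+\lambda\|g\|_H^2$. Independence gives
$$\mathbb E\|f\|_n^2=\frac{n-1}{T^2}\sum_{\sigma_k<\lambda}\sigma_k^2\le\frac{n\lambda}T,\qquad\mathbb E\,\lambda\|g\|_H^2=\frac{n\lambda}T .$$
For $c\le1/(30M)$, Markov's inequality shows that $M\|f\|_n^2+\frac\lambda2\|g\|_H^2<\frac12$ with probability at least $3/5$. The claim holds on this event.

*Case 3: $b\le n\le3c\,b\log b$.* Let $k$ attain the maximum defining $b$. Put $q_i=2|k_i|+1$ and $p_i=\lceil q_i/(50Md)\rceil$. Cut coordinate $i$ into $p_i$ equal intervals. This gives $p=\prod_ip_i\ge b/\kappa$ boxes, where $\kappa=(50Md)^d$.

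For a box $Q$ with center $z$, let
$$f_Q(x)=\prod_{i=1}^d\frac{\sin(\pi q_i(x_i-z_i))}{\sqrt{q_i}\,\sin(\pi(x_i-z_i))}.$$
Then $\|f_Q\|=1$, and $\lambda\|f_Q\|_H^2\le1$ by monotonicity. At torus distance $t$ from $z_i$, the square of the $i$th factor is at most $1/(4q_it^2)$. Its mass outside the $i$th side of $Q$ is zero if $p_i=1$, and is otherwise at most $p_i/q_i\le1/(25Md)$. Thus $\int_{Q^c}f_Q^2\,d\mu\le1/(25M)$.

The present case forces $\log b\ge1/(3c)$, so $p\ge2$ for small $c$. Let $E$ count the empty boxes. For small $c$,
$$\mathbb EE=p(1-1/p)^n\ge pe^{-2n/p}\ge b^{1-6c\kappa}/\kappa\ge40 .$$
The events that different boxes are empty are negatively correlated, so $\operatorname{Var}E\le\mathbb EE$. Hence $\mathbb P(E\le\mathbb EE/2)\le0.1$.

Let $E'$ count the empty boxes with $\|f_Q\|_n^2\ge1/(2M)$. Given that $Q$ is empty, the points are uniform on $Q^c$, so $\|f_Q\|_n^2$ has mean at most $2/(25M)$. Thus $\mathbb EE'\le0.16\,\mathbb EE$, and $\mathbb P(E'\ge\mathbb EE/2)\le0.32$.

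With probability at least $0.58$ we therefore have $E'<E$. Some box then satisfies $M\|f_Q\|_n^2+\frac\lambda2\|f_Q\|_H^2<1=\|f_Q\|^2$. ∎

## D Proofs for the Corollaries

### D.1 Proof for Corollary 1

We use the standard count $\#\{k:\langle k\rangle\le B\}\asymp B\log^{d-1}B$ for $B\ge2$ (Dũng et al., 2018). Under the uniform measure, in both cases, the eigenvalues are $d$-fold products of sequences of order $i^{-2s}$. A density bounded above and below changes them only by constant factors. So $\tau_n\asymp n^{-2s}(\log n)^{2s(d-1)}$. The lower bound is Lemma 1. Since $e_n^2\le\tau_1$ always, it suffices to prove the upper bound for large $n$.

*(i)* Let $\lambda=B^{-2s}$. Then $b(\lambda)\le B$. Since $2s>1$,
$$N(\lambda)\le\sum_{j\ge0}2^{-2sj}\,\#\{k:\langle k\rangle\le2^{j+1}B\}\lesssim B\log^{d-1}B.$$
Take $B=cn/\log^{d-1}n$ and $\delta=n^{-\gamma}/2$. Because $d\ge2$, both terms in Theorem 3(a) are $O(cn)$. For small $c$, that theorem and Lemma 1 give $e_n^2\le400B^{-2s}$ with probability at least $1-\delta$.

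*(ii)* First let $\mu$ be uniform. Up to equivalent norms, $H$ is the $d$-fold tensor power of the Sobolev space $H^s[0,1]$. Rescale the interval to $[0,1/2]$, and take a Sobolev extension operator to the circle that is bounded on both $L^2$ and $H^s$. Its tensor power $\mathcal E$ maps $H$ into the space in (i), with $|\mathcal Ef|_\lambda\lesssim|f|_\lambda$ uniformly in $\lambda$. Hence $N(\lambda)\lesssim B\log^{d-1}B$ on the cube as well.

Since $\langle k\rangle\le B(1+\lambda\langle k\rangle^{2s})$, Lemma 6 gives $\operatorname{dist}(\mathcal Ef,V_L)^2\lesssim2^{-L}B|f|_\lambda^2$. Restricting to $[0,1/2)^d$ and rescaling maps $V_L$ into $V_L$. Theorem 2 thus applies with $2^L\asymp B$, and we conclude as in (i).

Now let the density lie in $[c_1,c_2]$. Then $\mu$ is a mixture with a uniform component of weight $c_1$. Except with probability $e^{-c_1n/8}$, the sample contains at least $c_1n/2$ independent uniform points. Adding points cannot increase $e_n$, and changing the norm to $L^2(\mu)$ multiplies $e_n^2$ by at most $c_2$. The upper bound follows.

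For the expectation, take $\gamma=2s$ and use $e_n^2\le\tau_1$ on the exceptional event. ∎

### D.2 Proof for Corollary 2

Take $\sigma=1_\Lambda$ and $\lambda=1/1200$. Then $\|f\|_H=\|f\|$ and $N(\lambda)\asymp|\Lambda|\ge b$. Theorem 3(a) with $\delta=1/4$ gives $\|f\|^2\le2\|f\|_n^2+\|f\|^2/3$, which is the required inequality. Theorem 3(b) with $M=3$ gives the converse. ∎
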